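# NONPARAMETRIC INTERACTION SELECTION: A COUNTEREXAMPLE AND SHORT PROOFS OF CORRECTED STATEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Wu (2022) select main effects and interactions by optimizing a backfitting fit over inverse bandwidths that sum to $\tau$. Their theorem is intended to say that, if $\tau\to\infty$ and $\tau^4/n\to0$, the bandwidths of important terms tend to zero and all others tend to infinity. We show that the second conclusion fails, for two independent uniform predictors and trigonometric components, whenever $\tau\to\infty$ and $\tau^{28}/n\to0$. The theorem is therefore false unless its technical conditions, which we have not seen, exclude this model. We prove the first conclusion over the full range of $\tau$. The proof assumes standard regularity and two conditions on population backfitting, both automatic for independent predictors. Under the same assumptions, a suitable penalty on the number of terms gives both conclusions. For independent predictors under strong heredity, so does a data-driven choice of the budget.

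*Key words and phrases:* Backfitting, counterexample, heredity, inverse bandwidth, selection consistency.

## 1. Introduction

A local constant smoother with an infinite bandwidth ignores its predictors, so bandwidth choice can be used for variable selection. We study this idea in the two-way interaction model

$$Y=\alpha+\sum_{u\in\mathcal U}m_u(X_u)+\epsilon, \tag{1.1}$$

where $\mathcal U$ consists of the singletons and pairs in $\{1,\dots,d\}$, and $X_u=(X_j)_{j\in u}$ takes values in $\Omega_u=\prod_{j\in u}\Omega_j$. Fix points $x_{j,0}\in\Omega_j$. For identifiability, each $m_u$ is *anchored*: it vanishes whenever one of its arguments equals the corresponding $x_{j,0}$. Let $\mathcal M$ and $\mathcal I$ index the nonzero main effects and interactions, and put $\mathcal A=\mathcal M\cup\mathcal I$. *Strong heredity* means that $(j,k)\in\mathcal I$ implies $j,k\in\mathcal M$.

Hall, Li and Racine (2007) showed that cross-validation can smooth out irrelevant regressors. Wu and Stefanski (2015) constrained the sum of the inverse bandwidths in additive models, and White, Stefanski and Wu (2017) did so in fully nonparametric regression. Feng, Wu and Stefanski (2018) used a penalized criterion to choose between a finite and an infinite bandwidth. For a different kernel objective, Ruan, Liu and Jordan (2021) ruled out false selections when the noise variables are independent of the signal variables.

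Dong and Wu (2022) extended the inverse-bandwidth constraint to (1.1). Their Theorem 1 is meant to assert that, when the budget $\tau$ satisfies $\tau\to\infty$ and $\tau^4/n\to0$, the selected bandwidths obey

- **(I)** $\hat h_u\overset{p}{\to}0$ for every $u\in\mathcal A$;
- **(II)** $\hat h_u\overset{p}{\to}\infty$ for every $u\notin\mathcal A$.

The printed statement interchanges $0$ and $\infty$. Their selection rule shows that this is a misprint, and Theorem 1 below contradicts the printed version.

**We do not prove this theorem at full strength, because (II) has a counterexample.** The example has independent uniform predictors, analytic components and, if desired, Gaussian errors. It applies when $\tau\to\infty$ and $\tau^{28}/n\to0$. The five conditions of Dong and Wu, and their proof, are in a supplement that we have not seen. Their theorem can survive only if those conditions exclude this example. Heredity should not be the reason, since they state that their method does not require it.

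We prove (I) for all admissible $\tau$, under our own explicit conditions. These are regularity conditions together with stability and nondegeneracy of population backfitting, and the last two hold for independent predictors. Under the same conditions we recover (II) by adding a penalty. Under independence and strong heredity, we also recover it by tuning the budget.

The proofs rest on two facts. The criterion is uniformly close to a deterministic risk, and that risk vanishes exactly when all important bandwidths are zero. No chaining, exponential inequality or variance expansion of the estimator is needed.

Several ingredients are classical. Comparing sample backfitting with a population contraction is in the spirit of Mammen, Linton and Nielsen (1999), and weak-dependence conditions for backfitting appear in Opsomer and Ruppert (1997). We use a kernel envelope as in Hansen (2008), a variance bound for $L_1$ errors as in Devroye (1991), the compactness argument of Wald (1949), and a penalty of the type of Schwarz (1978).

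Sections 2 and 3 describe the estimator and the selection rules. Section 4 states the results, and Section 5 discusses their limits. The Appendix contains the conditions and all proofs.

## 2. Backfitting Estimation

### 2.1. Sample and population smoothers

Write $P_n$ and $P$ for sample and population averages, and $\lambda_u=1/h_u$. For $x\in\Omega_u$ and a function $z$ of $(X,Y)$, define

$$k_x(y)=\prod_{j\in u}K\{\lambda_u(y_j-x_j)\},\qquad \hat S_uz(x)=\frac{P_n(k_xz)}{P_nk_x},\qquad S_uz(x)=\frac{P(k_xz)}{Pk_x},$$

where $k_x$ is evaluated at $X_u$. When $\lambda_u=\infty$, set $S_uz(x)=E(z\mid X_u=x)$. The anchoring operators are

$$Q_js=s-s(x_{j,0}),\qquad Q_{jk}s=s-s(x_{j,0},\cdot)-s(\cdot,x_{k,0})+s(x_{j,0},x_{k,0}).$$

### 2.2. The backfitting sweep

A *state* is a family $\mathbf g=(g_u)_{u\in\mathcal U}$ of continuous anchored functions. Its norm $\|\mathbf g\|$ is the largest supremum norm of a component. The true state is $\mathbf m=(m_u)$. One sweep $\hat F_\lambda$ of Algorithm 1 of Dong and Wu (2022) has two stages.

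1. For each pair $u=(j,k)$ in lexicographic order, compute $s=\hat S_u(Y-\sum_{v\ne u}g_v)$. Replace $g_u$ by $Q_us$, add $Q_js(\cdot,x_{k,0})$ to $g_j$, and add $Q_ks(x_{j,0},\cdot)$ to $g_k$.
2. For $j=1,\dots,d$, replace $g_j$ by $Q_j\hat S_j(Y-\sum_{v\ne j}g_v)$.

We omit the intercept, since the smoothers reproduce constants and anchoring removes them. Its only effect is to center the final residuals. The estimator $\hat{\mathbf g}(\lambda)$ is the limit of repeated sweeps started at zero.

Replacing each $\hat S_u$ by $S_u$ gives the population sweep $F_\lambda$. This is an affine map, and we denote its linear part by $W_\lambda$.

## 3. Main and Interaction Effect Selection

The residual sum of squares divided by $n$ is the sample variance

$$L_n(\lambda)=\operatorname{var}_n\Big\{Y-\sum_u\hat g_u(X_u;\lambda)\Big\}.$$

The method of Dong and Wu takes

$$\hat\lambda(\tau)\in\arg\min\Big\{L_n(\lambda):\lambda\ge0,\ \sum_u\lambda_u=\tau\Big\}. \tag{3.1}$$

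It selects the terms whose $\hat\lambda_u(\tau)$ exceeds either zero or a small fixed threshold.

We also consider two variants, each with a constant $\rho>0$. The first charges for every selected term:

$$\check\lambda\in\arg\min\Big\{L_n(\lambda)+\rho\,\#\{u:\lambda_u>0\}:\lambda\ge0,\ \sum_u\lambda_u=\tau\Big\}. \tag{3.2}$$

The second keeps (3.1) and chooses its budget from the data:

$$\hat t\in\arg\min_{0\le t\le\tau}\big[L_n\{\hat\lambda(t)\}+\rho t\big]. \tag{3.3}$$

## 4. Consistency

Conditions C1–C3 of the Appendix require a positive continuous density on a box, Lipschitz components that are not all zero, bounded conditional error variance, and a regular kernel. Condition C4 says that population backfitting converges uniformly in the bandwidths. Condition C5 says that smoothing with a positive bandwidth changes each true interaction. Both hold for independent predictors, and C4 also holds under weak dependence (Lemma 1).

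Throughout, $\delta=(\tau^4/n)^{1/6}$. The results hold for any measurable choice of the minimizers.

### 4.1. Important terms

**Theorem 1.** *Assume C1–C5, $\tau\to\infty$ and $\tau^4/n\to0$. With probability tending to one, backfitting converges at every feasible $\lambda$ and (3.1) has a solution. Moreover, $\hat\lambda_u(\tau)\overset{p}{\to}\infty$ for every $u\in\mathcal A$, so (I) holds.*

### 4.2. A counterexample

**Theorem 2.** *Let $X_1,X_2$ be independent and uniform on $[-1,1]$, with $x_{1,0}=x_{2,0}=0$. Let*

$$Y=\varphi(X_1)+\varphi(X_1)\varphi(X_2)+\epsilon,\qquad \varphi(x)=1-\cos\pi x,$$

*where $\epsilon$ satisfies C2 and $K$ satisfies C3. Thus $\mathcal M=\{1\}$ and $\mathcal I=\{(1,2)\}$. If $\tau\to\infty$ and $\tau^{28}/n\to0$, then $\hat\lambda_2(\tau)\overset{p}{\to}\infty$. Hence (II) fails, and the absent main effect of $X_2$ is selected with probability tending to one.*

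The cause is smoothing bias. Part of the bias of the anchored interaction estimate is a function of $X_2$ alone. A main effect smoother can remove that part using a negligible share of the budget.

### 4.3. Recovering both conclusions

**Theorem 3.** *Assume C1–C5, $\tau\to\infty$ and $\tau^4/n\to0$. Let $\rho\to0$ with $(\delta+\tau^{-2})/\rho\to0$.*

*(a) The solution of (3.2) satisfies $\check\lambda_u\overset{p}{\to}\infty$ for $u\in\mathcal A$, and $P(\{u:\check\lambda_u>0\}=\mathcal A)\to1$.*

*(b) Suppose also that the predictors are independent and strong heredity holds. Then $\hat\lambda_u(\hat t)\overset{p}{\to}\infty$ for $u\in\mathcal A$, and $\hat\lambda_u(\hat t)\overset{p}{\to}0$ for $u\notin\mathcal A$.*

One admissible choice is $\rho=\delta^{1/2}+\tau^{-1}$. In part (b), any fixed positive threshold gives consistent selection.

## 5. Discussion

The exponent 28 in Theorem 2 comes from our approximation bound and has not been optimized. One admissible sequence, such as $\tau=n^{1/30}$, suffices to contradict (II). We do not determine what happens in the example for faster sequences.

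We also leave open whether strong heredity gives (II) for every deterministic budget, and whether C4 and C5 hold for general dependent designs. Our results concern fixed $d$ and global minimizers, and they do not cover tuning by the BIC.

## Appendix

### A.1. Conditions

**C1.** The observations are i.i.d., $d$ is fixed, and each $\Omega_j$ is a compact interval. The density $f$ of $X$ is continuous and positive on $\Omega=\prod_j\Omega_j$.

**C2.** $E(\epsilon\mid X)=0$ and $E(\epsilon^2\mid X)\le\sigma^2$. Each $m_u$ is Lipschitz, and $\mathcal A\ne\emptyset$.

**C3.** $K$ is an even Lipschitz probability density with $K(0)>0$. Almost everywhere, $K+|K'|\le CH$, where $H(t)=(1+t^2)^{-2}$.

**C4.** There is an integer $r\ge1$ such that $\|W_\lambda^r\|\le1/2$ for all $\lambda\in[0,\infty)^{\mathcal U}$.

**C5.** If $u\in\mathcal I$ and $\lambda_u<\infty$, then $Q_uS_um_u\ne m_u$.

The Gaussian and Epanechnikov kernels satisfy C3. Below, $c$ and $C$ denote positive constants that do not depend on $n$, $\tau$, $\lambda$ or $x$.

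Put $e_x(y)=\prod_{j\in u}H\{\lambda_u(y_j-x_j)\}$. Then $k_x\le Ce_x$, and the first derivatives of $k_x(y)$ in $x$ or $y$ are bounded by $C\lambda_ue_x(y)$. Since $K$ is bounded below near zero, $Pk_x\ge c(1+\lambda_u)^{-|u|}$. Integrating $H(t)$ and $|t|H(t)$ therefore gives

$$Pe_x\le CPk_x,\qquad P(e_x|X_u-x|)\le\frac{C}{1+\lambda_u}Pk_x. \tag{A.1}$$

### A.2. The population fit

**Lemma 1.** *Assume C1–C3.*

*(a) Let $\lambda_u<\infty$, where $u$ is a singleton or a pair of independent predictors. If $g\in C(\Omega_u)$ and $Q_uS_ug=g$, then $g=0$.*

*(b) If the predictors are independent, then C4 and C5 hold. The fixed point $\bar{\mathbf g}$ of $F_\lambda$ is*

$$\bar g_{jk}=Q_{jk}S_{jk}m_{jk},\qquad \bar g_j=Q_jS_j\Big\{m_j+\sum_{u\ni j,\,|u|=2}(m_u-\bar g_u)\Big\}. \tag{A.2}$$

*(c) There is $\kappa_d>0$ such that C4 holds whenever $\sup|f/\prod_jf_j-1|\le\kappa_d$, where the $f_j$ are the marginal densities.*

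*Proof.* (a) Let $T_j$ be the univariate smoother on $C(\Omega_j)$ with inverse bandwidth $\lambda_u$. It is a Markov operator whose transition density is bounded below near the diagonal. Some power of it therefore has a density bounded below everywhere. Subtracting that lower bound shows that this power shrinks oscillations by a factor less than one (Doeblin's argument). Hence $(Q_jT_j)^p=Q_jT_j^p\to0$ in operator norm as $p\to\infty$. This settles singletons. For an independent pair, $Q_uS_u$ acts on $C(\Omega_u)$ as $Q_jT_j\otimes Q_kT_k$, whose powers also tend to zero.

(b) Under independence, $Q_uS_u$ annihilates any function that omits one of the variables in $u$. One sweep thus produces (A.2) from every starting state, so $W_\lambda=0$. Part (a) gives C5.

(c) Write $f=(1+\theta)\prod_jf_j$ with $|\theta|\le\kappa\le1/2$, and let $S_u^0$ be the smoother for the product density. For functions $z$ of $X$, we have $S_uz=S_u^0\{(1+\theta)z\}/S_u^0(1+\theta)$. Hence $\|S_u-S_u^0\|\le4\kappa$. A sweep consists of a fixed number of uniformly bounded operations, so (b) gives $\|W_\lambda\|\le C_d\kappa$. ∎

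Let $\lambda^\circ(t)$ have coordinates $t/|\mathcal A|$ on $\mathcal A$ and zero elsewhere.

**Lemma 2.** *Assume C1–C5. For each $\lambda\in[0,\infty]^{\mathcal U}$, the map $F_\lambda$ has a unique fixed point $\bar{\mathbf g}(\lambda)$. The risk*

$$R(\lambda)=\operatorname{var}\Big[\sum_u\{m_u(X_u)-\bar g_u(X_u;\lambda)\}\Big]$$

*is continuous on $[0,\infty]^{\mathcal U}$, and vanishes exactly when $\lambda_u=\infty$ for all $u\in\mathcal A$. Also, $R\{\lambda^\circ(t)\}\le Ct^{-2}$.*

*Proof.* For $z\in C(\Omega)$, the function $S_uz$ depends continuously on $\lambda_u\in[0,\infty]$ in supremum norm. At infinity this follows from (A.1) and the uniform continuity of $E(z\mid X_u=\cdot)$. Since $\|S_u\|=1$, the state $G_\lambda\mathbf g$, where $G_\lambda=F_\lambda^r$, is continuous in $\lambda$ for each $\mathbf g$.

Thus C4 extends to infinite coordinates, and $G_\lambda$ is a contraction. Its unique fixed point is also the unique fixed point of $F_\lambda$, and

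$$\|\bar{\mathbf g}(\lambda)-\mathbf g\|\le2\|G_\lambda\mathbf g-\mathbf g\|\quad\text{for every state }\mathbf g. \tag{A.3}$$

Taking $\mathbf g=\bar{\mathbf g}(\lambda')$ and letting $\lambda\to\lambda'$ proves the continuity of $\bar{\mathbf g}$, and hence of $R$.

A constant sum of anchored functions has all its components zero. To see this, set all coordinates at their anchors, then all but one, then all but two. Therefore $R(\lambda)=0$ if and only if $F_\lambda\mathbf m=\mathbf m$.

Run a sweep from $\mathbf m$. As long as the state is $\mathbf m$, the smoother for $u$ returns $\alpha+S_um_u$. This step changes nothing if $m_u=0$ or $\lambda_u=\infty$. If some term satisfies neither condition, consider the first such term. Its component becomes $Q_uS_um_u$, which differs from $m_u$ by C5 or Lemma 1(a). That component is not changed again during the sweep. This identifies the zeros of $R$.

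Finally, at $\lambda^\circ(t)$, (A.1) gives $\|S_um_u-m_u\|\le C/t$ for every $u$. By induction over the steps, $\|G_{\lambda^\circ(t)}\mathbf m-\mathbf m\|\le C/t$. Now apply (A.3). ∎

For $u\in\mathcal A$ and finite $b$, the risk has a positive minimum on the compact set $\{\lambda_u\le b\}$. Consequently, for any random sequence $\lambda^{(n)}$,

$$R(\lambda^{(n)})\overset{p}{\to}0\quad\Longrightarrow\quad\lambda_u^{(n)}\overset{p}{\to}\infty\ \text{ for all }u\in\mathcal A. \tag{A.4}$$

### A.3. Uniform approximation

We use the Efron–Stein inequality (Efron and Stein (1981); Steele (1986)). Let $Z$ be a square-integrable function of independent observations, and let $Z^{(i)}$ be its value when observation $i$ is replaced by an independent copy. Then $\operatorname{var}Z\le\frac12\sum_iE(Z-Z^{(i)})^2$.

**Lemma 3.** *Assume C1–C5, $\tau\ge1$ and $\tau^4/n\to0$. With probability tending to one, backfitting converges for all $\lambda\in[0,\tau]^{\mathcal U}$ and $L_n$ is continuous there. Moreover,*

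$$\sup_{\lambda\in[0,\tau]^{\mathcal U}}|L_n(\lambda)-\operatorname{var}_n(\epsilon)-R(\lambda)|=O_p(\delta).$$

*Proof.* **Step 1: cell counts.** Divide each $\Omega_j$ into $N=\lceil\tau/\delta\rceil$ equal intervals. Fix $u,v\in\mathcal U$, and let $A$ and $B$ range over the resulting cells for $X_u$ and $X_v$. Each family has at most $N^2$ cells, and $P(A)\ge cN^{-2}$. Put

$$Z_A=\sum_B|(P_n-P)(1_A1_B)|+|P_n(\epsilon1_A)|+|(P_n-P)(|\epsilon|1_A)|.$$

The Cauchy–Schwarz inequality gives $EZ_A\le(N+2\sigma)\{P(A)/n\}^{1/2}$. Replacing observation $i$ changes $Z_A$ by at most $n^{-1}(1+2|\epsilon_i|)1_A(X_i)$ plus the same quantity for its replacement. Hence $\operatorname{var}Z_A\le CP(A)/n$, and

$$E\max_A\frac{Z_A}{P(A)}\le\max_A\frac{EZ_A}{P(A)}+\Big\{\sum_A\frac{\operatorname{var}Z_A}{P(A)^2}\Big\}^{1/2}\le\frac{CN^2}{\sqrt n}\le C\delta.$$

With probability at least $1-C/b$, therefore, $Z_A\le b\delta P(A)$ for all $u,v,A$.

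Fix $b$ and work on this event, with $n$ large. The rest of the proof is deterministic, and constants may depend on $b$. Since $b$ is arbitrary, this suffices. In particular, $P_n\{(1+|\epsilon|)1_A\}\le CP(A)$.

**Step 2: one smoother.** Define $|g|_*=\|g\|+\tau^{-1}\operatorname{Lip}(g)$, taking the maximum over components for a state. A function $g$ of $X_v$ oscillates by at most $C\delta|g|_*$ on each cell.

Suppose that a function $k$ of $X_u$ is bounded by $w_A$ on each cell $A$, and oscillates there by at most $C\delta w_A$. Replace $k$ and $g$ by their values at the cell centers. The replacement error is controlled by the oscillation bounds, and what remains is controlled by $Z_A$. This gives

$$|(P_n-P)(kg)|\le C\delta|g|_*\sum_Aw_AP(A),\qquad |P_n(\epsilon k)|\le C\delta\sum_Aw_AP(A). \tag{A.5}$$

These bounds hold for all such $k$ and $g$ at once, including functions that depend on the data.

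Since $H(t+s)\le9H(t)$ for $|s|\le1$, and $\lambda_u\le\tau$, we have $\sup_Ae_x\le C\inf_Ae_x$. We may thus take $k=k_x$ and $w_A=C\inf_Ae_x$. By (A.1), $\sum_Aw_AP(A)\le CPk_x$. It follows that $P_nk_x=\{1+O(\delta)\}Pk_x$ and

$$\|\hat S_ug-S_ug\|\le C\delta|g|_*,\qquad\|\hat S_u\epsilon\|\le C\delta. \tag{A.6}$$

Also, $P_n\{(1+|\epsilon|)e_x\}\le CPk_x$. Differentiating the ratio that defines $\hat S_u$ then gives

$$|\hat S_ug|_*\le C\|g\|,\qquad|\hat S_u\epsilon|_*\le C. \tag{A.7}$$

**Step 3: backfitting.** Write $\hat G=\hat F_\lambda^r$ and $G=F_\lambda^r$. These maps consist of a fixed number of smoothings, additions and anchorings. The last two operations are bounded in both norms. Apply (A.6) and (A.7) step by step, noting that every sweep overwrites every component by an anchored smoother output. We obtain

$$\|\hat G\mathbf g-G\mathbf g\|\le C\delta(1+|\mathbf g|_*),\qquad|\hat G\mathbf g|_*\le C(1+\|\mathbf g\|). \tag{A.8}$$

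The same bounds hold for the linear parts, without the terms $1$.

Equip the Lipschitz states with the complete norm $\|\mathbf g\|'=\|\mathbf g\|+\eta|\mathbf g|_*$. By C4, the linear part of $\hat G$ sends $\mathbf g$ to a state whose norm is at most

$$(\tfrac12+C\eta)\|\mathbf g\|+C\delta|\mathbf g|_*\le\tfrac34\|\mathbf g\|',$$

for a small fixed $\eta$ and large $n$. So $\hat G$ is a contraction. The iterates of $\hat F_\lambda$ converge to its fixed point $\hat{\mathbf g}$, and $\|\hat{\mathbf g}\|'\le4\|\hat G\mathbf 0\|'\le C$. The convergence is uniform in $\lambda$, and each iterate is continuous in $\lambda$, so $L_n$ is continuous.

Since $|\hat{\mathbf g}|_*\le C$, (A.3) and (A.8) yield

$$\|\hat{\mathbf g}-\bar{\mathbf g}\|\le2\|G\hat{\mathbf g}-\hat G\hat{\mathbf g}\|\le C\delta.$$

**Step 4: the criterion.** Put $z_u=m_u-\hat g_u$, so that $|z_u|_*\le C$ and $L_n=\operatorname{var}_n(\epsilon+\sum_uz_u)$. Apply (A.5) with $w_A=C$, $k\in\{1,z_u\}$ and $g\in\{1,z_v\}$. This gives

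$$L_n=\operatorname{var}_n(\epsilon)+\operatorname{var}\Big(\sum_uz_u\Big)+O(\delta),$$

where the population variance treats the $z_u$ as fixed functions. By Step 3, that variance is $R(\lambda)+O(\delta)$. ∎

### A.4. Proof of Theorem 1

Lemma 3 gives convergence of the algorithm and existence of a minimizer. Comparing the minimizer with $\lambda^\circ(\tau)$, Lemmas 2 and 3 give

$$R\{\hat\lambda(\tau)\}\le R\{\lambda^\circ(\tau)\}+O_p(\delta)\le C\tau^{-2}+O_p(\delta).$$

Now apply (A.4). ∎

### A.5. Proof of Theorem 2

Conditions C4 and C5 hold by Lemma 1(b). Let $T_\ell$ be the univariate population smoother on $[-1,1]$ with inverse bandwidth $\ell$. These operators are uniformly bounded on $L_2$. Indeed, $(T_\ell g)^2\le T_\ell(g^2)$, and the transition density is at most $C(1+\ell)K\{\ell(y-x)\}$, whose integral over $x\in[-1,1]$ is bounded.

**Step 1: the bias.** Put $a=\frac12\pi^2\int t^2K(t)\,dt>0$. We claim that

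$$\ell^2(T_\ell\varphi-\varphi)(x)\to a\cos\pi x\quad\text{boundedly on }(-1,1)\text{ as }\ell\to\infty. \tag{A.9}$$

Let $J=\{t:|x+t/\ell|\le1\}$ and $\beta=1-|x|$. By Taylor's theorem, the left side equals

$$\frac{\ell\varphi'(x)\int_JtK(t)\,dt+\frac12\int_Jt^2\varphi''(\xi_t)K(t)\,dt}{\int_JK(t)\,dt},$$

with $\xi_t$ between $x$ and $x+t/\ell$. The denominator is bounded below and tends to one. Because $K$ is even and $|\varphi'(x)|\le\pi^2\beta$, the first term of the numerator is at most $\pi^2\int_{t>\ell\beta}t^2K(t)\,dt$ in absolute value. This is bounded and tends to zero. Dominated convergence in the second term proves (A.9).

Define $V(\ell)=\operatorname{var}\{(I-T_\ell)\varphi(X_1)\}$. This function is continuous and tends to zero as $\ell\to\infty$. It is positive on $[0,\infty)$, since $V(\ell)=0$ would give $Q_1T_\ell\varphi=\varphi$, contrary to Lemma 1(a).

**Step 2: the risk.** Write $\ell=\lambda_{12}$ and $\psi=T_\ell\varphi-T_\ell\varphi(0)$. By (A.2), $\bar g_{12}=\psi\otimes\psi$. Put

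$$\Delta=\varphi\otimes\varphi-\psi\otimes\psi,\qquad\Delta_1(x)=E\Delta(x,X_2).$$

By (A.9), $\ell^2(\varphi-\psi)\to a\varphi$ boundedly. Since $E\varphi(X_1)=1$, it follows that $\ell^2\Delta\to2a\,\varphi\otimes\varphi$ and $\ell^2\Delta_1\to2a\varphi$ in $L_2$.

By (A.2), the population residual $\sum_u(m_u-\bar g_u)$ equals, up to a constant,

$$\{\Delta(X_1,X_2)-\Delta_1(X_1)-\Delta_1(X_2)\}+(I-T_{\lambda_1})(\varphi+\Delta_1)(X_1)+(I-T_{\lambda_2})\Delta_1(X_2).$$

These three terms are uncorrelated. As $\lambda_1,\ell\to\infty$, they equal, up to constants,

$$2a\ell^{-2}\cos\pi X_1\cos\pi X_2,\qquad-a\lambda_1^{-2}\cos\pi X_1,\qquad2a\ell^{-2}(I-T_{\lambda_2})\varphi(X_2),$$

with $L_2$ errors $o(\lambda_1^{-2}+\ell^{-2})$ uniformly in $\lambda_2$. Hence

$$R(\lambda)=a^2\{1+o(1)\}\Big[\frac1{2\lambda_1^4}+\frac{1+4V(\lambda_2)}{\lambda_{12}^4}\Big] \tag{A.10}$$

as $\lambda_1,\lambda_{12}\to\infty$, uniformly in $\lambda_2$.

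**Step 3: the optimizer.** The function

$$\Gamma(w)=\min_{0<s<1}\Big\{\frac1{2s^4}+\frac w{(1-s)^4}\Big\}=(2^{-1/5}+w^{1/5})^5$$

is continuous and strictly increasing. Take $\lambda_2=\sqrt\tau$, and divide the remaining budget between $\lambda_1$ and $\lambda_{12}$ in the proportions that are optimal for $w=1$. By (A.10), this feasible point has $\tau^4R=a^2\Gamma(1)+o(1)$. The assumption $\tau^{28}/n\to0$ says that $\tau^4\delta\to0$. Lemma 3 therefore gives

$$\tau^4R(\hat\lambda)\le a^2\Gamma(1)+o_p(1).$$

On the other hand, $\hat\lambda_1$ and $\hat\lambda_{12}$ tend to infinity in probability by Theorem 1, and their sum is at most $\tau$. So (A.10) gives

$$\tau^4R(\hat\lambda)\ge a^2\{1+o_p(1)\}\,\Gamma\{1+4V(\hat\lambda_2)\}.$$

The two bounds force $V(\hat\lambda_2)\overset{p}{\to}0$. Since $V$ is positive and continuous on $[0,\infty)$, we conclude that $\hat\lambda_2\overset{p}{\to}\infty$. ∎

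### A.6. Proof of Theorem 3

(a) The objective in (3.2) is lower semicontinuous, so a minimizer exists with probability tending to one. Comparison with $\lambda^\circ(\tau)$ gives

$$R(\check\lambda)+\rho\,\#\{u:\check\lambda_u>0\}\le\rho|\mathcal A|+C\tau^{-2}+O_p(\delta)=\rho\{|\mathcal A|+o_p(1)\}.$$

Thus $R(\check\lambda)\overset{p}{\to}0$, and (A.4) shows that all coordinates in $\mathcal A$ diverge. The same inequality shows that, with probability tending to one, at most $|\mathcal A|$ coordinates are positive. The positive coordinates are therefore exactly those in $\mathcal A$.

(b) The vector $\tilde\lambda=\hat\lambda(\hat t)$ minimizes the continuous function $L_n(\lambda)+\rho\sum_u\lambda_u$ over $\{\lambda\ge0:\sum_u\lambda_u\le\tau\}$. Compare it with $\lambda^\circ(t)$ for $t=\min(\tau,\rho^{-1/2})$. This gives

$$R(\tilde\lambda)\le Ct^{-2}+\rho t+O_p(\delta)=o_p(1),$$

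and (A.4) handles the important terms.

By (A.2) and strong heredity, $\bar g_u=0$ for every $u\notin\mathcal A$, and $R$ does not depend on those coordinates of $\lambda$. Setting them to zero in $\tilde\lambda$ preserves feasibility and, by Lemma 3, changes $L_n$ by $O_p(\delta)$. Optimality then gives

$$\sum_{u\notin\mathcal A}\tilde\lambda_u=O_p(\delta/\rho)=o_p(1).\qquad∎$$

## References

Devroye, L. (1991). Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics* (Edited by G. Roussas), 31–44. Kluwer, Dordrecht.

Dong, Y. and Wu, Y. (2022). Nonparametric interaction selection. *Statistica Sinica* **32**, 1563–1582.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics* **9**, 586–596.

Feng, Y., Wu, Y. and Stefanski, L. A. (2018). Nonparametric independence screening via favored smoothing bandwidth. *Journal of Statistical Planning and Inference* **197**, 1–14.

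Hall, P., Li, Q. and Racine, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *The Review of Economics and Statistics* **89**, 784–789.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* **24**, 726–748.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *The Annals of Statistics* **27**, 1443–1490.

Opsomer, J. D. and Ruppert, D. (1997). Fitting a bivariate additive model by local polynomial regression. *The Annals of Statistics* **25**, 186–211.

Ruan, F., Liu, K. and Jordan, M. I. (2021). Taming nonconvexity in kernel feature selection: Favorable properties of the Laplace kernel. arXiv:2106.09387.

Schwarz, G. (1978). Estimating the dimension of a model. *The Annals of Statistics* **6**, 461–464.

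Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *The Annals of Statistics* **14**, 753–758.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics* **20**, 595–601.

White, K. R., Stefanski, L. A. and Wu, Y. (2017). Variable selection in kernel regression using measurement error selection likelihoods. *Journal of the American Statistical Association* **112**, 1587–1597.

Wu, Y. and Stefanski, L. A. (2015). Automatic structure recovery for additive models. *Biometrika* **102**, 381–395.
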